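\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EU}{\mathrm{EU}}
\newcommand{\rgt}{\mathrm{rgt}}
\newcommand{\Rgt}{\mathrm{Rgt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}

\title{Approximating Optimal Dominant-Strategy Auctions Is NP-Hard,\\ Even with Independent Values}
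\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based auction design seeks methods that are truthful, nearly optimal, and polynomial in the numbers of players and goods. We show that these goals conflict even when all values are independent. For an absolute constant $\eps>0$, it is NP-hard to approximate within a factor $1-\eps$ the optimal profit of a randomized, dominant-strategy truthful, ex post individually rational auction. The players are additive, each value has its own distribution on at most three points, and the numbers of players and goods both grow. The theorem holds for ordinary unit-supply auctions. It also holds for reproducible goods with a production cost, the model in which Ma et al.\ evaluate their algorithm TEDI. The gap survives when a sufficiently small constant expected regret per good is allowed.

The reduction also limits what a network can express. Unless the polynomial hierarchy collapses, every efficiently evaluable architecture that is truthful for all parameters loses a constant fraction of the optimal profit on some instances, if its parameters have polynomially many bits. This includes TEDI's Partial GroupMax Networks in finite precision.
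\end{abstract}

\section{Introduction}

The basic problem of multi-item auction design has $n$ additive players, $m$ goods, and $nm$ independent values. Computing an optimal mechanism exactly is \#P-hard already for one player \cite{DDT}. Approximation has looked more promising. For unit supply, simple dominant-strategy auctions earn a constant fraction of the optimum \cite{BILW,Yao15,CDW16}. For one player, a recent preprint obtains nearly optimal menus of linear size \cite{linear}. To our knowledge, no result has excluded a polynomial-time approximation scheme for the general problem.

Differentiable economics pursues such a scheme empirically \cite{RegretNet,AMA,GemNet}. Ma, Wang, Duan, Cheng and Deng \cite{TEDI} make the goal explicit. They ask for a method that is truthful, fully expressive and \emph{dimension-insensitive}, so that polynomial resources suffice as the problem grows. Their method, TEDI, gives each player a convex pricing rule that depends on the other players' reports. They support dimension-insensitivity by an example and by experiments on reproducible goods.

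This paper shows that, under standard complexity assumptions, no method has all three properties in the worst case. The obstacle lies in the dependence of one player's pricing rule on the other reports. The following example shows its source.

\begin{example}[A rebate as a switch]\label{eg:rebate}
A buyer values each of $M$ goods at $5$ or, independently with odds $1/(3M)$, at $4$. The seller posts the price $5$ and passes unsold goods to a wholesaler for $1$ each. She may add a rebate of $1$ for buying everything. The rebate loses $1$ when no value is low. It gains $3$ when exactly one value is low, which is one third as likely.

The seller is therefore indifferent, and an arbitrarily weak outside consideration decides whether she offers the rebate. Yet for large $M$ this decision changes what the wholesaler receives with probability about $0.24$. In a dominant-strategy auction, the wholesaler must remain truthful even when she knows which good is at stake.
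\end{example}

We let the wholesaler's own reports on other goods supply the weak consideration. A network of such switches then pushes the seller toward a prescribed allocation rule. Deciding whether this rule is nearly truthful for the wholesaler turns out to be hard.

\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:main}, is a constant-gap reduction from satisfiability to optimal dominant-strategy auction design with independent three-point values. One construction handles both unit supply and reproducible goods. It has two consequences.

\emph{Computation.} There is no approximation scheme for the optimal profit unless $\mathrm P=\mathrm{NP}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time training procedure always finds a nearly optimal mechanism, even one with small regret (Corollary~\ref{cor:alg}).

\emph{Expressiveness.} High profit corresponds to \emph{unsatisfiable} formulas. A small network that is truthful by construction and nearly optimal would thus be a short proof of unsatisfiability. Such networks cannot always exist unless the polynomial hierarchy collapses, whatever time is spent on training (Corollary~\ref{cor:net}).

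The constant in the gap is very small, and we do not optimize it. The instances have many players and non-identical distributions, so they do not contradict the experiments in \cite{TEDI}. We prove nothing about Bayesian truthfulness. Related works and borrowed ideas are discussed in Appendix~\ref{app:related}.

\section{Preliminary}

There are $n$ players and $m$ goods. Player $i$ has a type $t_i\in[0,1]^m$. If she receives the goods with probabilities $x_i\in[0,1]^m$ and pays $p_i$, her utility is $\langle t_i,x_i\rangle-p_i$. An \emph{instance} lists a finitely supported distribution with rational data for each $t_{ij}$, and all $t_{ij}$ are independent. We consider two supply models.
\begin{itemize}
\item \emph{Unit supply.} Allocations satisfy $\sum_i x_{ij}\le1$, and the profit is $\sum_i p_i$.
\item \emph{Reproducible goods} \cite{TEDI}. Every allocation is feasible, and the profit is $\sum_i p_i-c^p\sum_j\max_i x_{ij}$. Our results use production cost $c^p=1$ and no duplication cost.
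\end{itemize}

\begin{definition}[Truthful mechanisms and regret]
A mechanism $\mathcal M$ assigns a feasible allocation $x(t)$ and payments $p(t)$ to each profile $t$ in the support. Write $u_i(t)=\langle t_i,x_i(t)\rangle-p_i(t)$ and
\[
\rgt_i(t)=\max_{t_i'}\big[\langle t_i,x_i(t_i',t_{-i})\rangle-p_i(t_i',t_{-i})\big]-u_i(t),\qquad \Rgt(\mathcal M)=\sum_i\E\,\rgt_i(t),
\]
where $t_i'$ ranges over the support. The mechanism is \emph{individually rational} (IR) if $u_i(t)\ge0$ for all $i,t$. It is \emph{truthful} if it is IR and has zero regret. Its expected profit is $\EU(\mathcal M)$, and $\OPT$ is the maximum of $\EU$ over truthful mechanisms.
\end{definition}

We use incentive constraints in the form
\begin{equation}\label{eq:IC}
u_i(t_i,t_{-i})\ \ge\ u_i(t_i',t_{-i})+\langle x_i(t_i',t_{-i}),\,t_i-t_i'\rangle-\rgt_i(t).
\end{equation}

\begin{remark}\label{rem:conv}
Two common conventions leave $\OPT$ unchanged. First, a truthful mechanism extends to all of $[0,1]^{n\times m}$. Offer player $i$ her original menu and the outside option if $t_{-i}$ is in the support, and nothing otherwise. Off the support, at most one player is served. Second, payments can be made nonnegative. If the lowest price on a menu is $-a<0$, then every type has utility at least $a$, and all prices on that menu can be raised by $a$.
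\end{remark}

\subsection{Hardness Results}

\begin{theorem}[Constant-gap hardness]\label{thm:main}
There are constants $\eps>0$ and $\Lambda$, and a finite list of distributions on $[0,1]$ with at most three support points each, such that the following holds in either supply model. A polynomial-time algorithm maps a Boolean formula $\varphi$ to a threshold $\tau\ge\eps m$ and an instance with all distributions taken from the list, so that:
\begin{itemize}
\item if $\varphi$ is unsatisfiable, some deterministic truthful mechanism has $\EU(\mathcal M)\ge\tau$;
\item if $\varphi$ is satisfiable, every IR mechanism has $\EU(\mathcal M)\le(1-\eps)\tau+\Lambda\,\Rgt(\mathcal M)$.
\end{itemize}
Each good can have positive value for at most $\Lambda$ players. Each player but one can have positive value for at most $\Lambda$ goods.
\end{theorem}

Both corollaries below hold in either supply model, already on these instances.

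\begin{corollary}[No approximation scheme]\label{cor:alg}
Approximating $\OPT$ within a factor $1-\eps/3$ is NP-hard. Moreover, suppose that a randomized polynomial-time algorithm outputs, with probability at least $2/3$, a circuit computing an IR mechanism with nonnegative payments, $\EU\ge(1-\eps/3)\OPT$ and $\Rgt\le\eps^2m/(3\Lambda)$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{corollary}

\begin{definition}[Truthful architecture]
A truthful architecture is a polynomial-time map from an instance, a bit string $\theta$ and a profile to an allocation and nonnegative payments, such that every $\theta$ defines a truthful mechanism $\mathcal M_\theta$.
\end{definition}

\begin{corollary}[No dimension-insensitive architecture]\label{cor:net}
Suppose that a truthful architecture has, for every instance, a parameter $\theta$ of polynomial length with $\EU(\mathcal M_\theta)\ge(1-\eps/3)\OPT$. Then $\mathrm{coNP}\subseteq\mathrm{MA}$, and the polynomial hierarchy collapses. For reproducible goods this applies to TEDI under any tie-breaking rule, provided that the affine maps of its Partial GroupMax Networks are rational and computable in polynomial time from $\theta$ and $t_{-i}$.
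\end{corollary}

All omitted proofs are in Appendix~\ref{app:proofs}.

\section{Design of the Reduction}

The auction has one large player, numbered $0$, who is the wholesaler of Example~\ref{eg:rebate}. The other players are called \emph{gates}. Three challenges shape the construction.

\textbf{Challenge 1: Forcing an Allocation Rule.} Independent values contain no relations between goods, so these must come from incentive constraints. We tune each gate so that the rebate of Example~\ref{eg:rebate} is profitable exactly when fewer than two of its \emph{input} goods are available. Player $0$'s values determine which inputs are available.

\textbf{Challenge 2: Violations at Typical Types.} A profitable lie by a rare type, or toward a rare type, can be repaired at negligible cost. We need lies that preserve the distribution of player $0$'s type. We give each variable a large block of rarely available goods. Exchanging one available good for another then preserves the distribution and steers many gates at once.

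\textbf{Challenge 3: Local Coincidences.} Even for an unsatisfiable formula, chance creates some profitable local lies. Their total cost must be far below the weak force of Challenge 1. We make that force of order $2^{-h}$ and the frequency of coincidences $e^{-\Omega(h^{3/2})}$, for a large constant $h$.

\subsection{The Source Problem}

A \emph{system} consists of variables $S$ with weights $w_S$, and a list of clauses. A clause is an ordered pair of disjoint nonempty sets of variables, called its \emph{sides}. A set $Z$ of variables \emph{satisfies} the clause if it meets both sides. Let $\sat(Z)$ be the number of satisfied clauses, and put
\[
f(Z)=\sat(Z)-\sum_{S\in Z}w_S .
\]

\begin{lemma}\label{lem:source}
There are an integer $D$, a rational $\delta\in(0,1)$ and a polynomial-time map from formulas $\varphi$ to systems and integers $N$, with $N$ above any prescribed constant, such that:
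\begin{itemize}
\item there are at most $2N$ variables, with weights in a fixed finite set of rationals in $[1,D]$;
\item there are between $N$ and $DN$ clauses, each clause has at most three variables, and each variable lies in between $1$ and $D$ clauses;
\item if $\varphi$ is satisfiable, then $f(Z)\ge\delta N$ for some $Z$;
\item if $\varphi$ is unsatisfiable, then $f(Z)\le-\delta|Z|$ for all $Z$.
\end{itemize}
\end{lemma}

\subsection{The Auction}

Let $\mu=\delta/(32D)$, and fix an integer $\nu$ with $(2/3)^\nu\le\mu$. For a large integer $h$, set
\begin{gather*}
K=q=h^5,\qquad \eta=2^{-h},\qquad M=\eta^{-4},\qquad \rho=\mu/q^2,\qquad \lambda=\frac{1+3\eta/2}{(3-\rho)M},\\
P_0=(1+\lambda)^{-M},\qquad P_1=M\lambda P_0,\qquad L=\mu P_1K,\qquad c^p=DL+5 .
\end{gather*}
As $h\to\infty$ we have $P_1\to e^{-1/3}/3$. So we may assume $1/5\le P_1\le1/4$, and $L=\Theta(K)$. All values and the cost $c^p$ will be divided by $c^p$ at the end. The symbols $O$, $\Omega$ and $\poly$ hide constants depending only on $D$ and $\delta$. The symbol $O_h$ may also hide dependence on $h$. No hidden constant depends on $N$.

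\paragraph{Input goods.} Each clause has $K$ \emph{copies}. A \emph{word} of a variable $S$ assigns a letter in $[q]$ to every copy of every clause containing $S$. Let $\mathcal W_S$ be the set of these words. The variable $S$ owns $\nu$ \emph{slots}, and each slot has one \emph{input good} for each word. Each such good $k$ has an independent bit $s_k$ with $\Pr[s_k=1]=1/|\mathcal W_S|$. The good is \emph{open} if $s_k=1$ and \emph{closed} otherwise.

\paragraph{Gates and output goods.} For each copy $G$ and each label $(a,a')\in[q]^2$ there is a gate $b$. Its \emph{inputs} are the goods of the first side's variables whose word has letter $a$ at $G$, and the goods of the second side's variables whose word has letter $a'$ at $G$. Each good is an input of at most $F=DKq$ gates. The gate also has $M$ \emph{output goods} of its own. Each output $j$ has an independent bit $r_j$ with $\Pr[r_j=1]=\rho$.

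\paragraph{Values.} Define
\[
\kappa_k=w_SL(1-s_k)\ \text{ for an input good $k$ of $S$},\qquad \kappa_j=1+r_j\ \text{ for an output good $j$}.
\]
Player $0$ has type $\kappa$ under unit supply, and type $c^p\one-\kappa$ under reproducible goods. In both models, $\kappa$ is the opportunity cost of supplying the gates. A gate values
\begin{itemize}
\item each of its outputs at $4$ with probability $\lambda/(1+\lambda)$, and at $5$ otherwise;
\item each of its inputs at $1$ with probability $\eta$, at $2$ with probability $2\eta$, and at $0$ otherwise;
\item all other goods at $0$.
\end{itemize}
All these values are independent.

\paragraph{Notation.} Let $\omega$ be the type profile of the gates. A gate $b$ is \emph{active} if it values exactly one output at $4$. This has probability $P_1$, and we call that output $j(b)$. The gate is \emph{rewarded} if it is active and $r_{j(b)}=1$. The indicators $R_b$ of being rewarded are independent of each other and of $s$. Each has mean $\rho P_1$, so a clause has $L$ rewarded gates in expectation.

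Let $d_b(s)$ be the number of open inputs of $b$, and let $\chi_b(s)=\one[d_b(s)\ge2]$. The count $d_b$ is a sum of independent bits and has mean at most $3\nu/q$. To treat both models together, put $g=x_0$ under unit supply and $g=\one-x_0$ under reproducible goods.

\subsection{The Gates}

Fix a gate $b$ and the other types $t_{-b}$. With $j$ ranging over the outputs of $b$, define
\begin{gather*}
A_b=\lambda\sum_j(4-\kappa_j),\qquad B_b=\frac1{1+\lambda}\sum_j(5-\kappa_j),\\
V_b=B_b+4\eta d_b+\eta P_0\max\{\tfrac32,d_b\},\qquad \err_b=|A_b-1-\tfrac32\eta|+6\eta^2d_b^2 .
\end{gather*}
We always have $A_b\le3\lambda M\le1.1$. Over the randomness of $r$, the variable $A_b$ has mean $1+\frac32\eta$ and variance at most $1/M=\eta^4$. Hence $\E\,\err_b=O(\eta^2)$. This is the purpose of having many outputs: player $0$'s values on them average out in the designer's choice of menu, but not in the realized outcome.

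The contribution of $b$ to the profit, net of opportunity costs, is
\[
\Pi_b=\E_{t_b}\Big[\sum_{\text{outputs }j}(t_{bj}-\kappa_j)x_{bj}+\sum_{\text{open inputs }k}t_{bk}x_{bk}-u_b\Big].
\]

\begin{lemma}[Gates force a threshold rule]\label{lem:force}
For every IR mechanism and every $t_{-b}$,
\[
\Pi_b\le V_b-\frac\eta2\,\E_{t_b}\Big[\one[b\text{ active}]\cdot\big|1-x_{b,j(b)}-\chi_b(s)\big|\Big]+\err_b+O_h(\E_{t_b}\rgt_b).
\]
\end{lemma}

A simple menu nearly attains this bound.

\begin{definition}[Rebate menu]
Let $\chi\in\{0,1\}$ and let $I$ be a set of inputs of $b$. The \emph{rebate menu} $(\chi,I)$ lists each output of $b$ at price $5$ and each good of $I$ at price $2$. A bundle earns a rebate of $1$ if it contains all $M$ outputs and, when $\chi=1$, at least one good of $I$.
\end{definition}

We fix the gate's choice as follows. It takes every offered good that it values at the list price. If the rebate then requires exactly one more good, valued $1$ below its list price, it also takes the first such good. This choice maximizes its utility, since no value exceeds the list price.

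\begin{lemma}\label{lem:menu}
Let $I$ be a set of open inputs of $b$ that does not depend on $t_b$. The rebate menu $(\chi_b(s),I)$ has $\Pi_b\ge V_b-5\eta(d_b-|I|)-\err_b$.
\end{lemma}

\subsection{Theoretical Justifications of the Reduction}

Let $\beta=\sum_j\kappa_j$ under unit supply, with the sum over all goods, and let $\beta=0$ under reproducible goods. Our benchmark is
\[
V=\E\beta+\sum_b\E V_b .
\]
By Lemma~\ref{lem:force}, a mechanism with profit close to $V$ must have $g_{j(b)}\approx\chi_b(s)$ at active gates. Under this rule, player $0$ gains $1$ for each rewarded gate that she turns on. Exchanging an open good of $S$ for a closed one costs her at most $w_SL$. If she does so for all $S\in Z$, she can turn on almost all rewarded gates of the clauses that $Z$ satisfies. Her net gain is about $Lf(Z)$. The next two propositions make this precise.

\begin{proposition}\label{prop:sat}
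If $\varphi$ is satisfiable, every IR mechanism satisfies
\[
\EU\le V-\tfrac14\eta\delta LN+\poly(h)\,\eta^2N+O_h(\Rgt).
\]
\end{proposition}

\begin{proposition}\label{prop:unsat}
If $\varphi$ is unsatisfiable, some deterministic truthful mechanism satisfies
\[
\EU\ge V-\poly(h)\,\eta^2N-O_h(N^{2/3}).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $h$ so large that both terms $\poly(h)\eta^2$ are at most $\eta\delta L/16$. Then take $N$ so large that the term $O_h(N^{2/3})$ is at most $\eta\delta LN/16$. Put $\tau=V-\eta\delta LN/8$. The unsatisfiable case has a mechanism with profit at least $\tau$. In the satisfiable case, $\EU\le\tau-\eta\delta LN/16+O_h(\Rgt)$.

There are at least $NK$ gates and each has $V_b\ge1$, so $LN\le V=O_h(N)$. Also $m=O_h(N)$. This gives a suitable $\eps$. The benchmark $V$ is a sum of $O_h(N)$ expectations of constant size, so it is computable in polynomial time. Finally, divide all values, the cost and $\tau$ by $c^p$. With $h$ fixed, only finitely many distributions occur, and the bounds on positive values hold by construction.
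\end{proof}

\section{Conclusions and Future Works}

Independence does not make dominant-strategy auction design dimension-insensitive. A constant loss is unavoidable for efficient algorithms and for compact truthful architectures, under the respective complexity assumptions. This holds even for reproducible goods, where every combination of menus is feasible.

Three questions remain. First, our lies depend on the other players' realized types, so the proof says nothing about approximation schemes under Bayesian truthfulness. Second, we do not know whether a constant gap persists with a fixed number of players, or with identically distributed players. Third, it would be interesting to prove Corollary~\ref{cor:net} for convex networks without a complexity assumption.

\begin{thebibliography}{99}\small
\bibitem{AK} P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. \emph{Theoret. Comput. Sci.} 237, 2000.
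\bibitem{ICNN} B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. \emph{ICML}, 2017.
\bibitem{Arm} M. Armstrong. Price discrimination by a many-product firm. \emph{Rev. Econ. Stud.} 66, 1999.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{BILW} M. Babaioff, N. Immorlica, B. Lucier and S. M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. \emph{FOCS}, 2014.
\bibitem{BHZ} R. Boppana, J. H{\aa}stad and S. Zachos. Does co-NP have short interactive proofs? \emph{Inform. Process. Lett.} 25, 1987.
\bibitem{CDW12} Y. Cai, C. Daskalakis and S. M. Weinberg. Optimal multi-dimensional mechanism design: reducing revenue to welfare maximization. \emph{FOCS}, 2012.
\bibitem{CDW13} Y. Cai, C. Daskalakis and S. M. Weinberg. Understanding incentives: mechanism design becomes algorithm design. \emph{FOCS}, 2013.
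\bibitem{CDW16} Y. Cai, N. Devanur and S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. \emph{STOC}, 2016.
\bibitem{CH} Y. Cai and Z. Huang. Simple and nearly optimal multi-item auctions. \emph{SODA}, 2013.
\bibitem{CC} M. Chleb\'ik and J. Chleb\'ikov\'a. Complexity of approximating bounded variants of optimization problems. \emph{Theoret. Comput. Sci.} 354, 2006.
\bibitem{linear} Computing near-optimal auctions with linear-size menus. Preprint, arXiv:2612.30903, 2026.
\bibitem{AMA} M. Curry, T. Sandholm and J. Dickerson. Differentiable economics for randomized affine maximizer auctions. \emph{IJCAI}, 2023.
\bibitem{DDT} C. Daskalakis, A. Deckelbaum and C. Tzamos. The complexity of optimal mechanism design. \emph{SODA}, 2014.
\bibitem{Dinur} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54, 2007.
\bibitem{DHN} S. Dughmi, L. Han and N. Nisan. Sampling and representation complexity of revenue maximization. \emph{WINE}, 2014.
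\bibitem{RegretNet} P. D\"utting, Z. Feng, H. Narasimhan, D. Parkes and S. Ravindranath. Optimal auctions through deep learning. \emph{ICML}, 2019.
\bibitem{GMR} V. Guruswami, D. Micciancio and O. Regev. The complexity of the covering radius problem. \emph{Comput. Complexity} 14, 2005.
\bibitem{HL} C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.
\bibitem{KMS} P. Kothari, D. Mohan, A. Schvartzman, S. Singla and S. M. Weinberg. Approximation schemes for a unit-demand buyer with independent items via symmetries. \emph{FOCS}, 2019.
\bibitem{LLW} B. Liu, Z. Liu and Z. Wang. Optimal multi-item auctions with i.i.d.\ values. arXiv:2610.11051, 2026.
\bibitem{TEDI} Y. Ma, S. Wang, Z. Duan, Y. Cheng and X. Deng. Learning truthful mechanisms without discretization. arXiv:2506.22911, 2025.
\bibitem{PP} C. Papadimitriou and G. Pierrakos. On optimal single-item auctions. \emph{STOC}, 2011.
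\bibitem{PY} C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.} 43, 1991.
\bibitem{Rochet} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{J. Math. Econom.} 16, 1987.
\bibitem{GemNet} T. Wang, Y. Jiang and D. Parkes. GemNet: menu-based, strategy-proof multi-bidder auctions through deep learning. \emph{EC}, 2024.
\bibitem{Yao15} A. C.-C. Yao. An $n$-to-1 bidder reduction for multi-item auctions and its applications. \emph{SODA}, 2015.
\end{thebibliography}

\appendix
\section{Related Works}\label{app:related}

\paragraph{Hardness of Optimal Auctions.} The closest earlier result is the \#P-hardness theorem of Daskalakis, Deckelbaum and Tzamos \cite{DDT} for one additive player with independent two-point values. Liu, Liu and Wang \cite{LLW} prove \#P-hardness with identically distributed values. These results concern exact optimization. Known barriers to approximation use correlated values \cite{PP,DHN} or non-additive valuations \cite{CDW13}. Theorem~\ref{thm:main} uses neither.

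\paragraph{Approximation Schemes.} Optimal Bayesian mechanisms can be approximated in time polynomial in the number of types \cite{CDW12}, which is exponential in $m$ for product distributions. Cai and Huang \cite{CH} obtain nearly optimal auctions for identically distributed players with monotone hazard rates. Single-player approximation is studied in \cite{KMS,linear}. Corollary~\ref{cor:alg} excludes an extension to general dominant-strategy auctions.

\paragraph{Representation of Convex Functions.} Input-convex networks have linear programming descriptions \cite{ICNN}, and Hertrich and Loho \cite{HL} derive size lower bounds from this fact. We use it only to evaluate a network's profit.

\paragraph{Techniques.} Testing truthfulness by a distribution-preserving lie is a form of Rochet's cyclic monotonicity \cite{Rochet}. Lemma~\ref{lem:force} sums downward incentive constraints, in the manner of \cite{DDT,CDW16}. Extracting a large player's surplus by an entry fee follows \cite{Arm,Yao15}. Giving a variable one good for every word adapts an idea from the hardness of the covering radius of codes \cite{GMR}. Enforcing agreement by an expander is due to \cite{PY}.

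\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:source}}

We use two known results.
\begin{enumerate}
\item There is $\delta_0>0$ and a polynomial-time map from formulas to pairs $(H,k)$, with $H$ a $3$-regular graph with $N$ edges, such that the minimum vertex cover of $H$ is at most $k$ for satisfiable formulas and at least $k+\delta_0N$ for unsatisfiable ones \cite{ALMSS,AK,CC}.
\item For every $N$ one can construct in polynomial time a multigraph on $N$ vertices whose degree is bounded by an absolute constant and whose edge expansion is bounded below by a positive absolute constant \cite{Dinur}.
\end{enumerate}
Taking disjoint copies of $H$ makes $N$ large. We may assume that $k\le2N/3$ and that $\delta_0\le1/2$ is rational. Put $\delta=\delta_0/4$. Choose a multiple $\vartheta\in[0,1]$ of $\delta$ with
\[
k+\delta N\le(1-\vartheta)N\le k+2\delta N .
\]
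Build the expander with the edge set $E$ of $H$ as its vertex set. After deleting loops and repeating edges a constant number of times, every $E'\subseteq E$ has $\mathrm{cut}(E')\ge4\min\{|E'|,|E\setminus E'|\}$.

The variables are the vertices and the edges of $H$. A vertex has weight $1$. An edge $e$ has weight $\vartheta+\deg(e)/2$, where $\deg(e)\ge4$ is its degree in the expander. There is a clause $(\{u,v\},\{e\})$ for each edge $e=uv$ of $H$, and a clause $(\{e\},\{e'\})$ for each expander edge $ee'$. The size and degree conditions hold for a suitable $D$. If $Z$ consists of a vertex set $U$ and an edge set $E'$, then
\[
f(Z)=\#\{e\in E'\text{ covered by }U\}-|U|-\vartheta|E'|-\tfrac12\mathrm{cut}(E').
\]
If $\varphi$ is satisfiable, a minimum vertex cover together with $E$ gives $f\ge N-k-\vartheta N\ge\delta N$.

Suppose that $\varphi$ is unsatisfiable. If $|E'|\le N/2$, then $f(Z)\le|E'|-|U|-2|E'|=-|Z|$. Otherwise $\vartheta|E'|+\frac12\mathrm{cut}(E')\ge\vartheta N$. Adding one endpoint of each uncovered edge to $U$ gives a vertex cover, so the number of covered edges minus $|U|$ is at most $N-k-4\delta N$. Hence $f(Z)\le-2\delta N\le-\delta|Z|$. \qed

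\subsection{Proof of Lemma~\ref{lem:force}}

We first assume that $b$ has zero regret at $t_{-b}$. Drop the index $b$ and condition on the gate's values for closed inputs. Its remaining type is $(v,T)$, where $v\in\{0,1,2\}^d$ lists its values for open inputs and $T$ is the set of outputs valued at $4$. The set $T$ has probability $P(T)=P_0\lambda^{|T|}$. Put $\sigma_j=4-\kappa_j\in\{2,3\}$ and $a=A-1\le0.1$. Define
\[
\xi(v)=\sum_j\frac{\lambda\sigma_j}{A}\,x_j(v,\{j\})\in[0,1],\qquad X(v)=\E_Tu(v,T)-P_0\xi(v).
\]

\paragraph{Outputs.} We claim that for every $v$,
\begin{equation}\label{eq:slice}
X(v)\ge0,\qquad \E_T\Big[\sum_j(t_j-\kappa_j)x_j(v,T)-u(v,T)\Big]\le B+P_0a\,\xi(v)-\tfrac12X(v).
\end{equation}
Suppress $v$ and set
\[
X_0=P_0(u(\emptyset)-\xi),\qquad X_1=\sum_{|T|=1}P(T)u(T),\qquad X_2=\sum_{|T|\ge2}P(T)u(T).
\]
Then $X=X_0+X_1+X_2$, and $X_1,X_2\ge0$ by IR. For $j\in T$, inequality \eqref{eq:IC} gives $x_j(T)\le u(T\setminus j)-u(T)$. On singletons this yields
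\[
X_0\ge\sum_jP(\{j\})\frac{\sigma_j}{A}u(\{j\})\ge1.8X_1,
\]
so $X\ge0$. On larger sets it yields
\[
\sum_{|T|\ge2}P(T)\sum_{j\in T}\sigma_jx_j(T)\le A(X_1+X_2)-4X_2 .
\]
Outputs valued at $5$ contribute at most $B$ to the expectation in \eqref{eq:slice}. Low outputs with $|T|=1$ contribute $P_0A\xi$. After subtracting $\E_Tu=P_0\xi+X$, that expectation is at most
\[
B+P_0a\xi-X_0+aX_1+(a-4)X_2 .
\]
Since $(a+\frac12)X_1\le0.6X_1\le\frac12X_0$, the claim follows.

\paragraph{Inputs.} Inputs valued at $2$ contribute at most $4\eta d$ to $\Pi$. Inputs valued at $1$ while another coordinate of $v$ is nonzero contribute at most $3\eta^2d^2$. The remaining case is $v=e_k$, a unit vector. By \eqref{eq:IC},
\[
x_k(e_k,T)\le u(2e_k,T)-u(e_k,T)\le u(2e_k,T)-u(0,T).
\]
Since $\xi(2e_k)\le1$ and $X(0)\ge0$, it follows that
\[
\E_Tx_k(e_k,T)\le P_0(1-\xi(0))+X(2e_k).
\]
Now $\Pr[v=2e_k]=2\Pr[v=e_k]$. So when we average over $v$, the term $X(2e_k)$ cancels against the term $-\frac12X(2e_k)$ from \eqref{eq:slice}. Write $\bar\xi=\E_v\xi(v)$, and note that $|\bar\xi-\xi(0)|\le3\eta d$. We obtain
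\begin{align*}
\Pi&\le B+4\eta d+P_0a\bar\xi+\eta dP_0(1-\xi(0))+3\eta^2d^2\\
&\le B+4\eta d+\eta P_0\big(\tfrac32\bar\xi+d(1-\bar\xi)\big)+\err .
\end{align*}
Because $d$ is an integer,
\[
\tfrac32\bar\xi+d(1-\bar\xi)\le\max\{\tfrac32,d\}-\tfrac12|1-\bar\xi-\chi| .
\]
The numbers $1-x_j(v,\{j\})-\chi$ all have the same sign, and $\sigma_j/A\ge1$. Therefore
\[
P_0|1-\bar\xi-\chi|\ge\E_v\sum_jP(\{j\})\,|1-x_j(v,\{j\})-\chi| .
\]
Averaging over the closed inputs proves the lemma for zero regret.

\paragraph{Regret.} In general, let $\zeta=\max_{t_b}\rgt_b(t_b,t_{-b})$. Each use of \eqref{eq:IC} above loses at most $\zeta$. Both parts of \eqref{eq:slice} then hold up to $O(M\zeta)$, and the final bound holds up to $O_h(\zeta)$. The gate has $O_h(1)$ types, and their probabilities are bounded below in terms of $h$. Hence $\zeta=O_h(\E_{t_b}\rgt_b)$. \qed

\subsection{Proof of Lemma~\ref{lem:menu}}

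The gate receives no closed input, so $\Pi_b$ is its expected payment minus the cost $\kappa$ of the outputs it receives. Goods valued at the list price contribute $B_b+4\eta|I|$. If $\chi_b=0$, the rebate loses $1$ when no output is low and gains $4-\kappa_j$ when only $j$ is low. This adds $P_0(A_b-1)$, and the bound follows.

Let $\chi_b=1$, and let $v^*$ be the gate's largest value on $I$, with $v^*=0$ if $I$ is empty. The rebate adds
\[
\Pr[v^*=2]\,P_0(A_b-1)+\Pr[v^*=1]\,P_0 .
\]
The first term is at least $-|A_b-1-\frac32\eta|$, and $\Pr[v^*=1]\ge\eta|I|-3\eta^2|I|^2$. The bound follows again. \qed

\subsection{Proof of Proposition~\ref{prop:sat}}

Let
\[
\Delta=\E\sum_{b\text{ active}}|g_{j(b)}-\chi_b(s)| .
\]
We show that $\Delta$ costs profit, and then that $\Delta$ is large.

\paragraph{Step 1: Distance costs profit.} The \emph{surplus} of a good $j$ is $\sum_it_{ij}x_{ij}$ minus its production cost, if any. Profit equals total surplus minus total utility. Let $\beta_j=\kappa_j$ under unit supply and $\beta_j=0$ under reproducible goods.

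For an output $j$ of $b$, the surplus equals $\beta_j+(t_{bj}-\kappa_j)x_{bj}$ minus a waste term. Under unit supply the waste is $\kappa_j(1-x_{0j}-x_{bj})$. Under reproducible goods it is
\[
(c^p-\kappa_j)(\max_ix_{ij}-x_{0j})+\kappa_j(\max_ix_{ij}-x_{bj}).
\]
Since $\kappa_j\ge1$ and $c^p-\kappa_j\ge1$, the waste is at least $|1-g_j-x_{bj}|$ in both models.

An open input $k$ has surplus at most $\sum_bt_{bk}x_{bk}$. A closed input $k$ has surplus at most $\kappa_k=\beta_k$ under unit supply, because $\kappa_k\ge L\ge2$. Under reproducible goods its surplus is at most $(\sum_bt_{bk}-L)_+$. This is positive only if more than $L/2$ gates have a positive value for $k$. Summed over all input goods, its expectation is at most
\[
2N\nu q^{DK}\cdot2F\,(3\eta F)^{L/2}=N\,2^{O(K\log h)-\Omega(Kh)}\le\eta^2N .
\]
We add these bounds, use $u_0\ge0$, and apply Lemma~\ref{lem:force} to each of the $\poly(h)N$ gates. By the triangle inequality, $|g_j-\chi_b|\le|1-g_j-x_{bj}|+|1-x_{bj}-\chi_b|$. Hence
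\begin{equation}\label{eq:upper}
\EU\le V-\tfrac\eta2\Delta+\poly(h)\eta^2N+O_h(\Rgt).
\end{equation}

\paragraph{Step 2: A lie that preserves the distribution.} Fix $Z$ with $f(Z)\ge\delta N$. For each clause satisfied by $Z$, choose a \emph{representative} in $Z$ on each side. Condition on $\omega$. We construct a report $(s',r')$ from the true bits $(s,r)$ and extra randomness.

Consider a copy $G$ of a satisfied clause. Any given gate is the only rewarded gate of $G$ with probability at most $\rho\le q^{-2}$. We can therefore draw a uniformly distributed pair in $[q]^2$ that equals the label of the rewarded gate whenever $G$ has exactly one. On the remaining event the pair is drawn from the leftover probabilities. This uses only the bits $r_{j(b)}$ of the active gates of $G$ and fresh randomness. So the pairs of different copies are independent.

Each $S\in Z$ now receives a new word. At a copy where $S$ is a representative, its letter is the corresponding coordinate of the pair. All other letters are fresh and uniform. The new words are independent and uniform. They are also independent of $s$ and of all bits of $r$ other than the $r_{j(b)}$.

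Call $S$ \emph{usable} if one of its slots has exactly one open good. Each slot has this property with probability at least $1/e$, so $S$ is unusable with probability at most $(2/3)^\nu\le\mu$. For each usable $S\in Z$, take the first such slot and replace its open good by the good of that slot carrying the new word. This defines $s'$. Define $r'$ by resampling every $r_{j(b)}$ independently and keeping the other bits.

Given that a slot has exactly one open good, that good is uniform in the slot. Hence, given $\omega$, the report $(s',r')$ has the same law as $(s,r)$.

\paragraph{Step 3: The distance is large.} Let $\kappa'$ and $g'$ be the values of $\kappa$ and $g$ at the report. Average \eqref{eq:IC} for player $0$. The two utility terms cancel, and $\E[\kappa-\kappa']=0$. In both models we get
\[
\E\langle g',\kappa-\kappa'\rangle\le\E\,\rgt_0 .
\]
Each $S\in Z$ has at most one input good with $\kappa_k<\kappa_k'$, and the difference there is $w_SL$. The other variables are unchanged. Since $g'\in[0,1]^m$,
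\[
\E\sum_{b\text{ active}}g'_{j(b)}\,(r_{j(b)}-r'_{j(b)})\le L\sum_{S\in Z}w_S+\E\,\rgt_0 .
\]
Replacing $g'_{j(b)}$ by $\chi_b(s')$ changes the left side by at most $\Delta$.

If a copy of a satisfied clause has exactly one rewarded gate $b$ and both representatives are usable, then $\chi_b(s')=1$. A copy has exactly one rewarded gate with probability at least $(1-\mu)L/K$, independently of $s$. Thus
\[
\E\sum_{b\text{ active}}\chi_b(s')\,r_{j(b)}\ge(1-3\mu)L\,\sat(Z).
\]
On the other hand, $s'$, $r'$ and $\omega$ are independent, and $\Pr[d_b\ge2]\le(3\nu/q)^2$. Thus
\[
\E\sum_{b\text{ active}}\chi_b(s')\,r'_{j(b)}\le DNL\,(3\nu/q)^2 .
\]
Using $\sat(Z)\le DN$ and $\mu=\delta/(32D)$, we conclude for large $h$ that
\[
\Delta\ge Lf(Z)-DNL\big(3\mu+(3\nu/q)^2\big)-\E\,\rgt_0\ge\tfrac12\delta LN-\E\,\rgt_0 .
\]
Substituting into \eqref{eq:upper} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:unsat}}

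\paragraph{Step 1: The menu of player $0$.} Fix $\omega$. For any assignment $s'$ of bits to the input goods, let $I_b(s')$ be the set of inputs $k$ of $b$ such that $s'_k=1$ and every other gate values $k$ at $0$. Let $x^*_b(s')$ and $p_b^*(s')$ be the choice and payment of $b$ in the rebate menu $(\chi_b(s'),I_b(s'))$. These depend on $s'$ only through the inputs of $b$. Define
\[
g_k(s')=1-s'_k\ \text{ for an input good }k,\qquad g_j(s')=1-x^*_{bj}(s')\ \text{ for an output $j$ of $b$}.
\]
By the gate's choice rule, $g_j(s')$ does not depend on $s'$ unless $j=j(b)$ for an active gate $b$. In that case $g_j(s')\le\chi_b(s')$.

A copy $G$ has a \emph{collision} under $s'$ if two goods with $s'_k=1$, belonging to variables on the same side of its clause, have the same letter at $G$. Put $\alpha=\delta L/2$ and
\[
\pi(s')=\sum_{\text{outputs }j}g_j(s')+\alpha\sum_{\text{inputs }k}g_k(s')+\#\{\text{copies with a collision under }s'\}.
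\]
Player $0$ is offered the outside option and one option for each $s'$. Under unit supply, option $s'$ is the bundle $g(s')$ at price $\pi(s')+\phi$. Under reproducible goods, it is the bundle $\one-g(s')$ at price $\pi(s')+\phi$ plus the production cost of that bundle. In both models its utility is $U(s')-\phi$, where
\[
U(s')=\beta-\langle\kappa,\one-g(s')\rangle-\pi(s').
\]
The entry fee is the constant $\phi=\E\,U(s)-N^{2/3}$. Let $\hat s$ be the first maximizer of $U$. Player $0$ takes option $\hat s$ if $U(\hat s)\ge\phi$, and the outside option otherwise.

\paragraph{Step 2: The gain from a deviation.} Let $R_G$ and $R_C$ count the rewarded gates of a copy $G$ and of a clause $C$. Call $G$ \emph{clean} if it has no collision under $s$, it has at most one rewarded gate, and that gate, if present, has no open input. Define
\[
H_C=\sum_{\text{unclean copies $G$ of $C$}}(R_G+1),\qquad Y_C=\big((R_C-L)_++H_C-8\mu L\big)_+ .
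\]
Let $Q$ be the set of variables on whose goods $s'$ differs from $s$. Write $C\sim Q$ if $C$ contains a variable of $Q$. We claim that
\begin{equation}\label{eq:gain}
U(s')-U(s)\le-\tfrac14\delta L|Q|+\sum_{C\sim Q}Y_C .
\end{equation}
The left side is a sum of terms for input goods and terms for copies. Opening a closed good of $S$ contributes $-(w_SL-\alpha)\le-\alpha$. Closing an open good contributes $-\alpha$. A copy $G$ contributes
\[
\sum_{\text{rewarded $b$ in $G$}}\big(g_{j(b)}(s')-g_{j(b)}(s)\big)-\one[\text{collision under }s']+\one[\text{collision under }s].
\]
This is zero unless the clause of $G$ meets $Q$, and it is always at most $R_G+1$.

Let $Z\subseteq Q$ be the set of variables with a newly opened good. Suppose that a clean copy contributes a positive amount. Then it has a rewarded gate, this gate has two newly opened inputs, and $s'$ has no collision. The two inputs therefore lie on different sides, so $Z$ satisfies the clause. It follows that a clause $C\sim Q$ contributes at most
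\[
R_C\,\one[Z\text{ satisfies }C]+H_C\le L\,\one[Z\text{ satisfies }C]+8\mu L+Y_C .
\]
Summing all contributions gives
\[
U(s')-U(s)\le Lf(Z)+\alpha|Z|-\alpha|Q\setminus Z|+8\mu LD|Q|+\sum_{C\sim Q}Y_C .
\]
Since $Lf(Z)\le-2\alpha|Z|$ and $8\mu D=\delta/4$, this proves \eqref{eq:gain}.

Join two variables if they share a clause. Call a variable \emph{exposed} if it lies in a connected set $Q$ with $\sum_{C\sim Q}Y_C\ge\delta L|Q|/4$. Exposure depends only on $s$ and the indicators $R_b$. The gain $U(\hat s)-U(s)$ is additive over the connected components of the changed variables. Each component has nonnegative gain, since otherwise undoing it would increase $U$. By \eqref{eq:gain}, \emph{$\hat s$ agrees with $s$ on every variable that is not exposed.}

\paragraph{Step 3: Exposure is rare.} Fix a clause $C$. The number of open goods of a variable is binomial with mean $\nu$. So it exceeds $h^2$ with probability $e^{-\Omega(h^2)}$. Condition on the number of open goods in each slot of the variables of $C$, with at most $h^2$ per variable. Their words are then independent and uniform, conditioned on being distinct within each slot. The latter event has probability at least $1/2$. We may therefore drop this conditioning at the cost of a factor $2$ in probabilities.

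The $K$ copies of $C$ are now independent. A copy has a collision with probability $O(h^4/q)=O(1/h)$. It has a rewarded gate with an open input with probability $O(h^2/q)$. Also $R+1\le\frac32R(R-1)$ for integers $R\ge2$. Since $\mu/5\le L/K\le\mu/4$, each copy adds in expectation at most
\[
\tfrac32(L/K)^2+O(1/h)\le\mu L/K
\]
to $H_C$. Each $R_G$ is binomial with mean at most $1$, so the summands of $H_C$ and $R_C$ have uniformly bounded exponential moments. By Bernstein's inequality, the events $H_C>4\mu L$ and $R_C>L+4\mu L$ have probability $e^{-\Omega(K)}$. Removing the conditioning, we get $\Pr[Y_C>0]\le e^{-\Omega(h^2)}$.

We always have $Y_C\le2R_C+K$, and $R_C$ is binomial with mean $L\le K$. Thus $\E\exp(2h^{3/2}Y_C/K)\le e^{O(h^{3/2})}$. By Cauchy--Schwarz,
\[
\E\exp(h^{3/2}Y_C/K)\le1+e^{-\Omega(h^2)+O(h^{3/2})}\le2 .
\]
Color the clauses with $3D$ colors so that clauses of one color share no variable. Within a color, the $Y_C$ are independent. For a fixed set $Q$, H\"older's inequality gives
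\[
\E\exp\Big(\frac{h^{3/2}}{3DK}\sum_{C\sim Q}Y_C\Big)\le2^{|Q|} .
\]
By Markov's inequality, $\sum_{C\sim Q}Y_C\ge\delta L|Q|/4$ has probability $e^{-\Omega(h^{3/2}|Q|)}$. A variable lies in at most $(2D)^{2\ell}$ connected sets of size $\ell$. Hence
\begin{equation}\label{eq:rare}
\Pr[S\text{ is exposed}]\le e^{-\Omega(h^{3/2})}\qquad\text{for every variable }S .
\end{equation}

\paragraph{Step 4: The menus of the gates.} Call $b$ \emph{excluded} if some variable of its clause is exposed when $R_b$ is set to $0$, or when $R_b$ is set to $1$. This event does not depend on $t_b$. The bit $R_b$ is independent of $s$ and of the other indicators, and takes each value with probability at least $1/\poly(h)$. So by \eqref{eq:rare}, the gate is excluded with probability $e^{-\Omega(h^{3/2})}$.

An excluded gate is offered nothing. Every other gate is offered the rebate menu $(\chi_b(s),I_b(s))$. Each player now takes a best option from a menu that contains the outside option and does not depend on her own report. The mechanism is therefore truthful, and it is deterministic.

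If $b$ is not excluded, then $\hat s=s$ on its inputs. So every good that it takes has $g_j(\hat s)=0$. Two gates never take the same input, because a gate takes an input only if it is the sole gate with a positive value for it. Under unit supply, the allocation is thus feasible. Under reproducible goods, if player $0$ enters, the gates take only goods of her bundle, whose production she pays for.

\paragraph{Step 5: The profit.} When player $0$ enters, the profit in either model is
\[
\phi+\pi(\hat s)+\sum_{b\text{ not excluded}}p_b^*(s).
\]
We compare it with the ideal profit $\phi+\pi(s)+\sum_bp^*_b(s)$. Open inputs have $\kappa_k=0$, so the ideal profit has expectation
\[
\E\beta+\sum_b\E\Big[p_b^*(s)-\sum_{\text{outputs }j}\kappa_jx^*_{bj}(s)\Big]-N^{2/3}.
\]
We have $\E[d_b-|I_b(s)|]\le3\eta F\,\E d_b$. By Lemma~\ref{lem:menu}, the ideal expectation is therefore at least $V-\poly(h)\eta^2N-N^{2/3}$. Three losses remain.

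\emph{Deviation.} Let $J$ be the number of clauses with an exposed variable. The copy terms of $U(\hat s)-U(s)$ sum to at most $(Kq^2+K)J$, and $U(\hat s)\ge U(s)$. So $\alpha$ times the number of changed input goods is at most $(Kq^2+K)J$. The output and collision terms of $\pi$ change only in these $J$ clauses. Hence $\pi(s)-\pi(\hat s)\le\poly(h)MJ$. By \eqref{eq:rare}, its expectation is at most $2^{O(h)}e^{-\Omega(h^{3/2})}N\le\eta^2N$.

\emph{Exclusion.} We have $p^*_b(s)\le5M+2d_b$. By Cauchy--Schwarz, exclusion loses at most $2^{O(h)}e^{-\Omega(h^{3/2})}N\le\eta^2N$ in expectation.

\emph{Refusal to enter.} The quantity $U(s)$ is a sum of $O(N)$ terms, one for each variable and clause. Each term is $O_h(1)$ in absolute value and is independent of all but $O(1)$ others. So $U(s)$ has variance $O_h(N)$. Since $U(\hat s)\ge U(s)$, Chebyshev's inequality shows that player $0$ stays out with probability $O_h(N^{-1/3})$. The actual and ideal profits are always $O_h(N)$ in absolute value, so this event loses $O_h(N^{2/3})$.

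Adding the three losses proves the proposition. \qed

\subsection{Proof of Corollary~\ref{cor:alg}}

The first statement follows from Theorem~\ref{thm:main} with zero regret. For the second, run the algorithm on the instance built from $\varphi$ and suppose that it succeeds. If $\varphi$ is unsatisfiable, its mechanism earns at least $(1-\eps/3)\tau$. If $\varphi$ is satisfiable, it earns at most
\[
(1-\eps)\tau+\eps^2m/3\le(1-2\eps/3)\tau .
\]
By IR and nonnegativity of payments, the profit at each profile lies in $[-m,nm]$. Polynomially many sampled profiles therefore distinguish the two cases. \qed

\subsection{Proof of Corollary~\ref{cor:net}}

To prove that $\varphi$ is unsatisfiable, Merlin sends $\theta$. Arthur estimates $\EU(\mathcal M_\theta)$ by sampling and compares it with $(1-2\eps/3)\tau$. If $\varphi$ is unsatisfiable, some $\theta$ earns at least $(1-\eps/3)\tau$. If $\varphi$ is satisfiable, every $\theta$ earns at most $(1-\eps)\tau$, because every $\theta$ is truthful. Thus $\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy \cite{BHZ}.

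It remains to cover TEDI. For fixed $t_{-i}$, a Partial GroupMax Network builds the pricing rule from affine functions of $x_i$ by maxima and nonnegative combinations. Its epigraph is therefore the projection of an explicit rational polyhedron of polynomial size \cite{ICNN,HL}. Linear programming gives the best utility $u_i$ of each player and a description of her set of best responses. On this set, her payment $\langle t_i,x_i\rangle-u_i$ is affine in $x_i$.

The production cost is convex and piecewise linear, so another linear program finds the profile of best responses that the designer prefers. A further program for each player finds her lowest price, as needed for the normalization in Remark~\ref{rem:conv}. The result is a truthful architecture whose profit is at least that of the network under any tie-breaking rule. \qed

\end{document}
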